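# The computational limits of covariate-assisted word embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariate-assisted word embeddings let each of $L$ categorical covariates rescale each of $d$ words. If the covariates have $m_1,\dots,m_L$ levels, this takes $d\sum_l m_l$ scaling factors, whereas separate models for all covariate profiles take $d\prod_l m_l$ weights. We show that, over arbitrary distributions of documents, polynomial-time procedures cannot realize this saving, assuming that learning parity with noise is subexponentially hard. For up to $\exp\{(\log d)^c\}$ profiles, every efficient procedure for the covariate-assisted model yields one for unrestricted finite-precision weights on $(1-o(1))d$ words. The sample size is unchanged and the loss in regret is negligible, whatever the law of the response. With noiseless labels, the optimal efficient rate is therefore $d\prod_l m_l/n$ at every larger polynomial sample size $n$. This is exponentially worse in $L$ than the statistical rate. The lower bound persists, up to a factor of order $L$, for scaling factors arbitrarily close to one. It also extends to learned embeddings of sublinear dimension shared by many groups.

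**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 68Q17.

**Keywords and phrases:** Computational lower bounds, multi-task learning, ordinal regression, personalized prediction, word embeddings.

## 1. Introduction

The sentiment carried by a word depends on who writes it. Fitting one predictor for each combination of personal covariates captures this, but leaves little data for each fit. Structured models instead share parameters between related groups [1, 2].

Xu, Dai and Wang [1] multiply the embedding of every word by one factor per covariate. In their convergence rate the lexicon size is multiplied by $\sum_l m_l$, and only the intercepts pay for all $\prod_l m_l$ profiles. That rate is proved for a global minimizer of a nonconvex objective, while their algorithm aims at a stationary point. It is left open how much of the gain can be computed.

Existing lower bounds do not settle this question. Those based on random constraint satisfaction [3, 4] concern noisy labels and at least three indices, and stop at the square root of the number of profiles. For sparse regression, the bound of [5] requires the estimator itself to be sparse. This restriction is removed in [6, 7] under a conjecture on sparse principal components, for unknown covariance and sample sizes below the dimension. Shared representations can be learned efficiently under isotropic designs [8, 9], and a multi-task hardness result is known for a specially constructed class [10].

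In this paper we prove that, in the worst case, essentially none of the gain is available to efficient procedures. We construct a random rewriting of documents under which an arbitrary collection of linear predictors is computationally indistinguishable from a covariate-assisted one. The rewriting costs only $o(d)$ words. It thus gives an equivalence of learning problems, which holds already for two binary covariates and places no restriction on the form of the fitted predictor.

Several ingredients are borrowed. Replacing a parity by a polynomial that is correct near the middle of its range follows Daniely [11]; see also [12]. Repairing sparse decoding errors with low-rank factors is an idea of Jain, Lin and Sahai [13]. Our assignment of repairs to words adapts batch codes [14] and cuckoo hashing [15], and the extension to learned embeddings uses Strassen's degeneration of matrix multiplication [16]. The contribution here is the exact, almost lossless simulation and the optimal rates that follow from it.

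Section 2 describes the model and the rewriting. Section 3 states the main results, Section 4 extends them to related models, and Section 5 concludes. All proofs are in the Appendix.

## 2. Proposed methodology

### 2.1. Preambles

Write $[m]=\{1,\dots,m\}$. A *profile* is an element $x$ of $\mathcal X=[m_1]\times\dots\times[m_L]$, where every $m_l\ge2$, and $M=|\mathcal X|$. A document is a vector $b$ of $d$ word counts, and its sentiment level is $y\in[K]$, with $K\ge2$. The sentiment functions of [1] can be written as

$$
f_k(x,b)=\theta_x^Tb+\beta_{0,k}(x),\qquad 
\theta_{jx}=(\beta^TE_j)\prod_{l=1}^L w^{(l)}_{x_l,j}. \tag{2.1}
$$

Here $E_j\neq0$ is the embedding of word $j$, and $\beta_{0,K-1}(x)\le\dots\le\beta_{0,1}(x)$. The weights form a $d\times M$ matrix $\Theta$ with columns $\theta_x$.

Some $\beta$ has $\beta^TE_j\ne0$ for all $j$. Hence (2.1) ranges over the set $\mathcal F_d$ of matrices whose rows are arrays of rank at most one on $\mathcal X$. Let $\mathcal S_d$ be the matrices with at most one nonzero entry in each row, and let $\mathcal U_d=\mathbb R^{d\times M}$. The indicator of a profile has rank one, so

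$$
\mathcal S_d\subset\mathcal F_d\subset\mathcal U_d .
$$

We say that $\Theta$ has *$B$ digits* if $\Theta=\sum_{i=1}^B\omega_i\Theta^{(i)}$ for real numbers $\omega_i$ and binary matrices $\Theta^{(i)}$. Every matrix of $B$-bit fixed-point numbers has this form.

Observations are generated independently by

$$
(x,b)\sim\mu,\qquad y\sim\Lambda(\,\cdot\mid x,\theta_x^Tb).
$$

The *response law* $\Lambda$ is arbitrary, and includes the intercepts. A *procedure* $A$ receives $n$ observations and a new pair $(x,b)$, and returns $\hat y\in[K]$. Its *regret* $e_n(A;\mu,\Theta)$ is the expectation of $|\hat y-y|/(K-1)$ minus that of the Bayes rule.

A procedure is *efficient* if it runs in randomized polynomial time. Throughout, $d\to\infty$, while $n$, $K$ and the bit lengths of the counts are bounded by polynomials in $d$.

### 2.2. Rewriting documents

A *rewriting* is a family $\Phi=(\Phi_x)_{x\in\mathcal X}$ of nonnegative integer $d\times d_0$ matrices. It maps a document $b$ on $d_0$ words to $\Phi_xb$. In other words, it replaces each word by a phrase that depends on the writer's profile. Weights $\Theta'$ on the new lexicon reproduce all the original scores if

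$$
\Phi_x^T\theta'_x=\theta_x\qquad\text{for all }x. \tag{2.2}
$$

Our phrases will carry encrypted digits of $\Theta$.

Fix $\tau\in(0,1/2)$ and positive constants $c<c'$ and $\kappa$ with $3c'+\kappa<2$. Set

$$
G=\exp\{(\log d)^c\},\quad N=\lceil(\log d)^\kappa\rceil,\quad t=\lceil(\log d)^{c'}\rceil,\quad h=\lceil\sqrt{Nt}\,\rceil,
$$

and let $r$ be the least odd integer not below $t/(1/2-\tau)^2$.

We use a standard parity cipher [17]. Given a key $s\in\{0,1\}^N$, a bit $\sigma$ is encrypted as

$$
\zeta=(a_i,z_i)_{i\le r},\qquad z_i=a_i^Ts+\xi_i+\sigma \pmod 2, \tag{2.3}
$$

where the $a_i$ are uniform on $\{0,1\}^N$ and the $\xi_i$ are Bernoulli$(\tau)$, all independent. Let $|s|$ be the number of ones in $s$. Call an encryption *faulty* if $\sum_i\xi_i>r/2$, or if $\big|a_i^Ts-|s|/2\big|>h$ for some $i$.

**Lemma 1.** *For large $d$ and every $s$, an encryption is faulty with probability at most $e^{-t}$. There is a real multilinear polynomial*

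$$
P_s(\zeta)=\sum_{|S|\le\Delta}\widehat P_s(S)\,\zeta^S,\qquad \Delta=r(2h+1),
$$

*that equals $\sigma$ on every encryption that is not faulty. The number $D$ of monomials $\zeta^S$ in this sum is $d^{o(1)}$. Uniformly in $s$, the coefficients of $P_s$ and its values on binary inputs are at most $d^{o(1)}$ in absolute value.*

If each monomial is treated as a word, a linear score recovers almost every digit exactly. The remaining errors occur at hidden positions. Repairing them is the only step that uses the nonlinearity of the model.

### 2.3. Scalable construction

Suppose that $M,B\le G$. Let $g=\lceil G\rceil$ and

$$
d_0=d-\lceil 2d/g\rceil=(1-o(1))d .
$$

Split $[d_0]$ into $q=\lceil d_0/g\rceil$ blocks $J_1,\dots,J_q$ of size at most $g$, and give block $u$ a spare symbol $*_u$. Reserve $V=d_0+q+\lceil\sqrt d\,\rceil$ words of the new lexicon, called *carriers*.

Each profile $x$ has an injection $\pi_x$ from $[d_0]\cup\{*_1,\dots,*_q\}$ to the carriers. These define a bipartite graph $\mathcal H$, in which the *node* $(x,u)$ is joined to the carriers in $\pi_x(J_u\cup\{*_u\})$. All its degrees are at most $\Gamma=g+1$.

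**Lemma 2.** *Let $\ell=\lfloor\log d/(6\log\Gamma)\rfloor$. For large $d$, the injections can be chosen in polynomial time so that $\mathcal H$ has no cycle of length at most $2\ell$.*

We also reserve $MBD$ *key words* $(x,i,S)$, indexed by a profile, a digit and a monomial. For large $d$ we have $V+MBD\le d$. Any remaining words are unused.

**Algorithm 1.**

- *(Input):* Strings $\zeta_{jxi}\in\{0,1\}^{r(N+1)}$ for $j\in[d_0]$, $x\in\mathcal X$ and $i\in[B]$.
- *(Carriers):* Compute the injections of Lemma 2.
- *(Phrases):* For $j\in J_u$, let column $j$ of $\Phi_x$ have ones at $\pi_x(j)$, at $\pi_x(*_u)$, and at every key word $(x,i,S)$ with $\zeta_{jxi}^S=1$. All its other entries are zero.

Let $\Phi^0$ be the output on independent uniform strings. It can be drawn in polynomial time without any knowledge of the weights. For $\Theta\in\mathcal U_{d_0}$ with $B$ digits, let $\Phi^\Theta$ be the output when each $\zeta_{jxi}$ is a fresh encryption of $\Theta^{(i)}_{jx}$, all under one uniformly random key.

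## 3. Theory

Our only unproved premise is the subexponential hardness of learning parity with noise.

**Assumption A.** There are $\tau\in(0,1/2)$ and $\alpha\in(1/2,1)$ with the following property for all large $N$. Let $s$ be uniform on $\{0,1\}^N$. No circuit of size $2^{N^\alpha}$ distinguishes, with advantage $2^{-N^\alpha}$, between at most $2^{N^\alpha}$ samples $(a,\,a^Ts+\xi\bmod 2)$ and equally many uniform strings. Here $a$ and $\xi$ are drawn afresh for each sample, as in (2.3).

The algorithm of [18] takes time $2^{O(N/\log N)}$, which is compatible with every $\alpha<1$. Assumptions of this strength are used in cryptography [19]. From now on, fix

$$
0<c<\frac{2\alpha-1}{3\alpha},
$$

and choose the constants of Section 2.2 with $\kappa>1/\alpha$.

**Theorem 1.** *Suppose that Assumption A holds and $M,B\le G$. The following hold uniformly over $\Theta\in\mathcal U_{d_0}$ with $B$ digits.*

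*(i) With probability $1-d^{-\omega(1)}$, the rewriting $\Phi^\Theta$ satisfies (2.2) for some $\Theta'\in\mathcal S_d$ with entries at most $d^{o(1)}\sum_i|\omega_i|$ in absolute value.*

*(ii) Circuits of polynomial size distinguish $\Phi^\Theta$ from $\Phi^0$ with advantage at most $d^{-\omega(1)}$.*

For a procedure $A$ on $d$ words, let $A^0$ be the procedure on $d_0$ words that draws $\Phi^0$, rewrites all documents with it, and calls $A$.

**Theorem 2.** *Under the conditions of Theorem 1, let $A$ be efficient and fix any response law. For every $\mu$ and every $\Theta\in\mathcal U_{d_0}$ with $B$ digits,*

$$
e_n(A^0;\mu,\Theta)\le \sup_{\mu',\ \Theta'\in\mathcal S_d}e_n(A;\mu',\Theta')+d^{-\omega(1)} .
$$

*The same therefore holds with the supremum taken over $\mathcal F_d$.*

Conversely, any procedure for $\mathcal U_d$ applies to $\mathcal F_d$. The best efficient worst-case regret for (2.1) thus lies between those of two unrestricted models whose lexicons differ by $o(d)$ words. No constant factor is lost in the regret or in the sample size.

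To obtain explicit rates, call a problem *noiseless* if $y=1+\#\{k:f_k(x,b)>0\}$ almost surely. For a set $\mathcal M$ of weight matrices, let $R_n(A,\mathcal M)$ be the supremum of the regret over noiseless problems with $\Theta\in\mathcal M$, arbitrary $\mu$ and arbitrary ordered intercepts.

**Corollary 1.** *Suppose that Assumption A holds and $M\le G$.*

*(a) For an absolute constant $C$, some procedure satisfies*
$$R_n(A,\mathcal F_d)\le C\Big(d\sum_l m_l+M\Big)\frac{\log(L+1)}{n}.$$

*(b) An efficient procedure that fits each profile separately satisfies*
$$R_n(A,\mathcal U_d)\le \frac{(d+1)M}{n+1}.$$

*(c) Every efficient procedure satisfies, for large $d$,*
$$R_n(A,\mathcal F_d)\ge R_n(A,\mathcal S_d)\ge\frac19\min\Big\{1,\frac{dM}{n}\Big\}.$$

For example, take $2\le L\le(\log d)^c$ binary covariates and $n\ge d2^L$. The statistical rate is $O(dL\log L/n)$, while the optimal efficient rate is of order $d2^L/n$. The gap does not close at any polynomial sample size.

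In the hard problems behind (c), each document consists of $d^{o(1)}$ distinct words, the weights are bounded by $d^{o(1)}$, and $|f_k|=1/2$ almost surely. The proof also allows the procedure to be given the distribution of $(x,b)$, so unlabeled documents do not help.

## 4. Extensions

### 4.1. Mild scaling and many levels

The matrices in $\mathcal S_d$ use scaling factors equal to zero, but this is not the source of the difficulty. For $\epsilon>0$, let $\mathcal F_d^\epsilon$ consist of the matrices

$$
\theta_{jx}=\lambda_j\prod_l w^{(l)}_{x_l,j},\qquad \lambda_j\in\mathbb R,\quad w^{(l)}_{x_l,j}\in[1,1+\epsilon].
$$

In this model no covariate can silence a word or reverse its polarity.

**Corollary 2.** *Under Assumption A, every efficient procedure satisfies the following for large $d$.*

*(a) If $M\le G$, then for every $\epsilon>0$,*
$$R_n(A,\mathcal F_d^\epsilon)\ge\frac1{10}\min\Big\{1,\frac{dM}{(L+1)n}\Big\}.$$

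*(b) If $L=2$ and $m_1=m_2=m$ with $\sqrt G\le m\le d$, then*
$$R_n(A,\mathcal F_d)\ge\frac1{18}\min\Big\{1,\frac{dm\lfloor\sqrt G\rfloor}{n}\Big\}.$$

The upper bounds of Corollary 1 hold for every $M$. In case (b) the statistical rate is therefore $O(dm/n)$, so a gap larger than any power of $\log d$ remains beyond the range of Theorem 1.

### 4.2. Learned embeddings

Another way to share data is to learn the embedding matrix $E\in\mathbb R^{p\times d}$ and give each profile its own coefficient vector, so that $\theta_x=E^T\beta_x$. This is the usual linear model of multi-task learning. Its weight matrices form the set $\mathcal L_{d,p}$ of matrices of rank at most $p$.

**Theorem 3.** *Suppose that Assumption A holds, $M\le d$ and $p\ge d/G$. Some procedure satisfies $R_n(A,\mathcal L_{d,p})\le Cpd/n$. Every efficient procedure satisfies, for large $d$,*

$$
R_n(A,\mathcal L_{d,p})\ge\frac19\min\Big\{1,\frac{dM}{n}\Big\}.
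$$

For $M=d$ and $p=\lceil d/G\rceil$, sharing an embedding improves the statistical rate by a factor of order $G$. Nevertheless, separate fitting is rate-optimal among efficient procedures. Here $\mathcal L_{d,p}$ does not contain $\mathcal S_d$, and a different repair is needed. Unlike the earlier results, it uses counts with polynomially many bits.

## 5. Summary

Under Assumption A, multiplicative covariate structure gives polynomial-time procedures no worst-case advantage over separate fitting. In particular, a guarantee for any efficient implementation of [1] that replaces $d\prod_l m_l$ by $d\sum_l m_l$ must restrict the distribution of documents or the size of the weights.

The results have two limits. The hard distributions are constructed, so they do not contradict gains observed on natural text. Also, the equivalence in Theorem 2 is proved only for $M\le\exp\{(\log d)^c\}$. Whether it holds when $M$ is a power of $d$ remains open.

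## Appendix

**Proof of Lemma 1.** The variable $a_i^Ts$ is Binomial$(|s|,1/2)$. By Hoeffding's inequality, the probability of a fault is at most

$$
e^{-2r(1/2-\tau)^2}+2re^{-2h^2/N}\le(2r+1)e^{-2t}\le e^{-t}
$$

for large $d$.

At most $2h+1$ integers lie within $h$ of $|s|/2$. Let $Q$ be the Lagrange polynomial, of degree at most $2h$, that takes the value $z\bmod2$ at each such integer $z$. Let $\mathrm{Maj}$ be the multilinear extension of the majority function on $r$ bits. Define $P_s$ as the multilinear reduction of

$$
\mathrm{Maj}(v_1,\dots,v_r),\qquad v_i=z_i+(1-2z_i)\,Q(a_i^Ts).
$$

Its degree is at most $\Delta$. If the encryption is not faulty, then $v_i=\sigma\oplus\xi_i$ for all $i$, and the majority of these bits is $\sigma$.

Since $3c'+\kappa<2$,

$$
\Delta\log\log d=O\big((\log d)^{(3c'+\kappa)/2}\log\log d\big)=o(\log d).
$$

Hence $D\le(r(N+1)+1)^\Delta=d^{o(1)}$.

For $0\le z\le N$, Lagrange's formula gives $|Q(z)|\le H:=(2h+1)(N+h)^{2h}$. On binary inputs, therefore,

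$$
|P_s|\le\prod_{i=1}^r(|v_i|+|1-v_i|)\le(2H+3)^r=d^{o(1)}.
$$

By Möbius inversion, each coefficient is a signed sum of at most $2^\Delta=d^{o(1)}$ such values. □

**Proof of Lemma 2.** Assign the values of the injections one at a time. When a value belonging to the node $(x,u)$ is assigned, fewer than $d_0+q$ carriers have been used by profile $x$. In the current graph, at most

$$
\Gamma^{2\ell+1}\le\Gamma^{3\ell}\le\sqrt d
$$

carriers lie within distance $2\ell$ of $(x,u)$. Some carrier is of neither kind, and we choose it. Every cycle through the new edge has length greater than $2\ell$. □

**Lemma 3.** *Mark some nodes of $\mathcal H$ as active, and suppose that the subgraph formed by these nodes and their carriers is a forest. Let $\varepsilon_{jx}$ be real numbers that vanish whenever $j\in J_u$ and $(x,u)$ is inactive. Then the carriers can be given weights, each nonzero in at most one profile, such that*

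$$
\theta'_{\pi_x(j),x}+\theta'_{\pi_x(*_u),x}=\varepsilon_{jx}\qquad\text{for all }x,\ u\text{ and }j\in J_u. \tag{A.1}
$$

**Proof of Lemma 3.** Root each tree at a carrier, so that every active node has a parent carrier. For an active node $(x,u)$, put $\lambda=0$ if its parent is $\pi_x(*_u)$, and $\lambda=\varepsilon_{j_0x}$ if its parent is $\pi_x(j_0)$. Set

$$
\theta'_{\pi_x(*_u),x}=\lambda,\qquad \theta'_{\pi_x(j),x}=\varepsilon_{jx}-\lambda\quad(j\in J_u).
$$

Set all other carrier weights to zero. These assignments do not conflict, because $\pi_x$ is injective, and they satisfy (A.1).

Each active node gives weight zero to its parent, so it gives nonzero weights only to its children. A carrier is the child of at most one node, and is therefore nonzero in at most one profile. □

**Proof of Theorem 1.** Give the key word $(x,i,S)$ the weight $\omega_i\widehat P_s(S)$ in profile $x$, and zero in all other profiles. The key words then contribute $\sum_i\omega_iP_s(\zeta_{jxi})$ to coordinate $j$ of $\Phi_x^T\theta'_x$. Define

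$$
\varepsilon_{jx}=\theta_{jx}-\sum_{i=1}^B\omega_iP_s(\zeta_{jxi}). \tag{A.2}
$$

With this choice, (2.2) is equivalent to (A.1).

Call $(x,u)$ active if some $\zeta_{jxi}$ with $j\in J_u$ is faulty. By Lemma 1, the residuals (A.2) vanish at inactive nodes. Given $s$, the nodes are active independently, each with probability at most $gBe^{-t}\le\Gamma^2e^{-t}$.

Suppose that the active nodes and their carriers contain a cycle. By Lemma 2, there is then a sequence of $\ell$ distinct active nodes in which consecutive nodes share a carrier. At most $Md\,\Gamma^{2\ell}$ sequences of nodes have this form. The probability of a cycle is thus at most

$$
Md\,(\Gamma^4e^{-t})^\ell=d^{-\omega(1)},
$$

because $\log\Gamma=o(t)$ and $\ell t/\log d\asymp(\log d)^{c'-c}\to\infty$.

If there is no cycle, Lemma 3 completes a matrix $\Theta'\in\mathcal S_d$ satisfying (2.2). Its carrier weights are at most $2\max|\varepsilon_{jx}|$ in absolute value, so the bound on its entries follows from Lemma 1. This proves (i).

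For (ii), take $d_0MBr$ challenge samples from Assumption A and divide them into groups of $r$. Add $\Theta^{(i)}_{jx}$ modulo two to the last bit of each sample in group $(j,x,i)$, and run Algorithm 1. The output is distributed as $\Phi^\Theta$ for parity samples, and as $\Phi^0$ for uniform strings.

With the digits of $\Theta$ hardwired, this transformation has polynomial size. Since $\kappa\alpha>1$, we have $2^{N^\alpha}=d^{\omega(1)}$. Assumption A therefore bounds the advantage of any polynomial-size distinguisher by $2^{-N^\alpha}=d^{-\omega(1)}$. □

**Proof of Theorem 2.** Draw $n+1$ observations from the problem $(\mu,\Theta)$, independently of the rewriting. Let $T(\Phi)$ be the expected normalized loss of $A$ on the last observation, when it is trained on the others and all documents are rewritten by $\Phi$.

Fix the observations. A polynomial-size randomized circuit with these observations hardwired can read $\Phi$, run $A$, and accept with probability within $2^{-d}$ of its loss. Apply Theorem 1(ii) and average over the observations. This gives

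$$
\mathbb E\,T(\Phi^0)\le\mathbb E\,T(\Phi^\Theta)+d^{-\omega(1)}. \tag{A.3}
$$

Now condition on a value of $\Phi^\Theta$ for which (2.2) holds with $\Theta'\in\mathcal S_d$. The rewritten observations are independent draws from the problem $(\mu',\Theta')$, where $\mu'$ is the law of $(x,\Phi_xb)$, with the same response law.

The Bayes risk depends only on the response law and on the joint law of the profile and the score. Both are unchanged. Subtracting this common Bayes risk from (A.3) proves the theorem, since the remaining values of $\Phi^\Theta$ have probability $d^{-\omega(1)}$ and the loss is at most one. The argument is unchanged if $A$ also receives $\Phi$. □

**Proof of Corollary 1.** In a noiseless problem the Bayes risk is zero, and $y>k$ exactly when $f_k>0$. Given binary predictions $\hat h_k$ of $I(y>k)$, put $\hat y=1+\sum_k\hat h_k$. The regret is then at most the average of the $K-1$ binary error probabilities.

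(a) After $\beta^TE_j$ is absorbed into $w^{(1)}$, each $f_k(x,b)$ is a polynomial of degree at most $L$ in $D_1=d\sum_lm_l+M$ real parameters. The signs of such polynomials form a class of VC dimension at most $2D_1\log_2(12L)$ [20, Theorem 8.3]. For noiseless labels from a class of VC dimension $v$, the one-inclusion predictor has expected error at most $2v/(n+1)$ [21]. These two facts give (a).

(b) We use the classical leave-one-out argument. For each $x$ and $k$, find the vector $v\in\mathbb R^{d+1}$ of least Euclidean norm such that

$$
\big(2I(y_i>k)-1\big)\,v^T(b_i,1)\ge1\qquad\text{whenever }x_i=x,
$$

and predict with the sign of $v^T(b,1)$. The constraints are feasible: lower the true intercept slightly and rescale. This convex quadratic program can be solved in polynomial time [22].

Consider its solution on $n+1$ observations. By the optimality conditions and Carathéodory's theorem, it is a nonnegative combination of at most $d+1$ tight constraint vectors. Deleting any other observation leaves the solution unchanged, so that observation is predicted correctly. For each $k$ there are thus at most $(d+1)M$ leave-one-out errors. Exchangeability gives (b).

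(c) Let $U=d_0M$ and $\delta=1/\max\{U,n\}$. Let $\mu$ give mass $\delta$ to each of the $U$ pairs consisting of a profile and a one-word document. Put the remaining mass on an empty document. Take all intercepts equal to $-1/2$, and draw $\Theta$ uniformly from $\{0,1\}^{d_0\times M}$.

The label of word $j$ in profile $x$ is $1+(K-1)\theta_{jx}$. If the test pair is one of the $U$ pairs and does not occur in the training sample, its label is uniform on $\{1,K\}$ and independent of the prediction. The regret of $A^0$, averaged over $\Theta$, is therefore at least

$$
\tfrac12\,U\delta(1-\delta)^n\ge\tfrac18\min\{1,U/n\}. \tag{A.4}
$$

Apply Theorem 2 with $B=1$. Since $U=(1-o(1))dM$ and $n$ is polynomial in $d$, the bound in (c) follows. The rewritten design can be listed from $\Phi$, so the bound also holds when that list is given to $A$. □

**Proof of Corollary 2.** (a) Fix a profile $x^*$. The product $\prod_l\{1+\lambda I(x_l=x_l^*)\}$ is a polynomial in $\lambda$ of degree at most $L$, in which $\lambda^L$ has coefficient $I(x=x^*)$. Its $L$-th finite difference with step $\epsilon/L$ gives

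$$
I(x=x^*)=\frac{(L/\epsilon)^L}{L!}\sum_{i=0}^L(-1)^{L-i}\binom Li\prod_{l=1}^L\Big\{1+\frac{i\epsilon}{L}I(x_l=x_l^*)\Big\}.
$$

Thus every row of a matrix in $\mathcal S_{d_1}$ is a sum of $L+1$ rows allowed in $\mathcal F_d^\epsilon$. Take $d_1=\lfloor d/(L+1)\rfloor$ and replace each word by $L+1$ words that always occur together. This turns any problem for $\mathcal S_{d_1}$ into one for $\mathcal F_d^\epsilon$.

Since $L\le\log_2M$, we have $\log d_1\sim\log d$. Corollary 1(c) therefore applies to $d_1$ with a slightly larger admissible value of $c$, and gives the claim.

(b) Let $v=\lfloor\sqrt G\rfloor$. Choose $\lfloor m/v\rfloor$ disjoint sets $I_i\subset[m]$ of size $v$, and use only the profiles in the squares $I_i\times I_i$. Different squares share no level, so any choice of rank-one matrices on them extends to a rank-one matrix on $[m]^2$.

Apply Theorem 1 independently in each square. There are at most $d$ squares. A union bound preserves part (i), and replacing the rewritings one square at a time preserves part (ii). Hence (A.3) and (A.4) hold with

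$$
U=d_0\lfloor m/v\rfloor v^2\ge d_0mv/2,
$$

which proves (b). □

**Lemma 4.** *Let $(\varepsilon_{jx})$ be a matrix divided into an $a\times a$ array of blocks, each with at most $\nu$ nonzero entries. For every $Z\ge1$ there is a matrix $W$ of rank at most $2a\nu$ such that, for all entries in block $(u,v)$,*

$$
\big|Z^{-(u+v)^2}W_{jx}-\varepsilon_{jx}\big|\le 2a\nu Z^{-1}\max_{j',x'}|\varepsilon_{j'x'}| .
$$

**Proof of Lemma 4.** Write block $(u,v)$ as $\sum_{i=1}^\nu\varphi_i^{u,v}(\psi_i^{u,v})^T$, with one term for each nonzero entry, where $\|\varphi_i^{u,v}\|_\infty\le\max|\varepsilon_{jx}|$ and $\|\psi_i^{u,v}\|_\infty\le1$. Vectors with a superscript outside $[a]$ are zero. Define block $(u,v)$ of $W$ by

$$
\sum_{\gamma=2}^{2a}\sum_{i=1}^\nu Z^{-\gamma^2}\big(Z^{2u\gamma}\varphi_i^{u,\gamma-u}\big)\big(Z^{2v\gamma}\psi_i^{\gamma-v,v}\big)^T .
$$

For fixed $(\gamma,i)$, the first vector depends only on the row block and the second only on the column block. Each such pair therefore contributes a matrix of rank at most one.

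After multiplication by $Z^{-(u+v)^2}$, the terms with index $\gamma$ carry the factor $Z^{-(u+v-\gamma)^2}$. Those with $\gamma=u+v$ add up to the original block. There are fewer than $2a\nu$ others, and each carries a factor of at most $Z^{-1}$. □

**Proof of Theorem 3.** Each $f_k$ is a polynomial of degree two in $p(d+M)+M\le3pd$ parameters. The upper bound follows as in Corollary 1(a).

For the lower bound, take $\mu$, the intercepts and the binary matrix $\Theta\in\mathcal U_{d_0}$ from the proof of Corollary 1(c). Encrypt each $\theta_{jx}$ as $\zeta_{jx}$ under one uniformly random key, and put $\varepsilon_{jx}=\theta_{jx}-P_s(\zeta_{jx})$.

Let $g_1=\lceil G^2\rceil$, $a=\lceil d/g_1\rceil$ and $\nu=\lceil\log d\rceil$. Divide the words and the profiles into $a$ groups each, of size at most $g_1$, allowing empty groups. Given the key, faults are independent. The probability that some block contains $\nu$ faults is thus at most

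$$
a^2(g_1^2e^{-t})^\nu=d^{-\omega(1)}.
$$

Outside this event, take $W$ from Lemma 4 with $Z=d^2$.

The new lexicon consists of the $d_0$ original words and $D$ key words, padded to size $d$. If $(j,x)$ lies in block $(u,v)$, rewrite word $j$ in profile $x$ as $Z^{4a^2-(u+v)^2}$ copies of itself, together with every key word $S$ for which $\zeta_{jx}^S=1$. These counts have polynomially many bits and can be computed from the ciphertexts alone.

Give the original words the weights $Z^{-4a^2}W$. Give key word $S$ the weight $\widehat P_s(S)$ in every profile. For large $d$ the resulting matrix has rank at most

$$
2a\nu+1\le d/G\le p .
$$

By Lemmas 1 and 4, the score of the rewritten word differs from $\theta_{jx}$ by at most $2a\nu\,d^{-2+o(1)}<1/2$. All labels are therefore unchanged, and the rewritten problem is a noiseless problem for $\mathcal L_{d,p}$.

Only polynomially many bits are encrypted. As in the proof of Theorem 1(ii), this rewriting is indistinguishable from the one built on uniform strings, which does not depend on $\Theta$. Hence (A.3) and (A.4) apply with $U=d_0M$, and the lower bound follows. □
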